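# The Exact Resolution Limit for One-dimensional Gaussian Mixture Models with Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper has two aims. The first is to estimate the model order $k$ and the unknown common variance of a one-dimensional Gaussian mixture with a sharp finite-sample guarantee. If the means are at least $\Delta$ standard deviations apart, a spectral algorithm applied to the empirical characteristic function succeeds with probability $1-\delta$ from

$$Ck^{14}\,\pi_{\min}^{-2}\,\log(2/\delta)\prod_{j=1}^k\coth^2\frac{j\Delta^2}{16}$$

samples. It needs no prior information on any parameter. The second aim is to find the computational resolution limit for the model order, including its constant. Let $N=n\pi_{\min}^2$ and let $k\to\infty$ with $k=N^{o(1)}$. We prove a sharp phase transition at the separation $2\pi/\sqrt{\log N}$ when $k\gg\log N$, at $4\sqrt{e/k}\,N^{-1/(4k)}$ when $\sqrt{\log N}\ll k\ll\log N$, and at $\sqrt{8e/k}\,N^{-1/(4k)}$ when $k\ll\sqrt{\log N}$. An explicit curve joins the first two regimes.

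**Keywords:** Gaussian mixture models, model order selection, resolution limit, phase transition, total positivity.

# 1 Introduction

When the components of a Gaussian mixture overlap, a finite sample may not reveal how many there are. An unknown variance adds to the difficulty, because a few wide components can imitate a larger number of narrow ones.

The classical approach uses moment matrices. Lindsay [7] estimated the common variance by deconvolving the moments until their Hankel matrix becomes singular. Dacunha-Castelle and Gassiat [4] estimated the order from Hankel and Toeplitz determinants. For a given bound $k$ on the order and an unknown variance, Wu and Yang [17] found the minimax rate $n^{-1/(4k)}$ for the mixing distribution.

Liu and Zhang [9] proposed to estimate the order and the variance together, from the singular values of a Hankel matrix of Fourier data. Their main theorem [9, Theorems 2.3 and 2.4] asserts consistency and gives no rate. It assumes upper bounds on the order and the variance, and a threshold lying below an unknown singular value. From the theory of line spectra [8] they also argued that the order cannot be resolved below a separation of about $k^{-1/2}(n\pi_{\min}^2)^{-1/(4k-4)}$ standard deviations. They asked for a sharper bound when the variance is unknown.

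For a known variance and fixed $k$, the exponent $4k-4$ was proved in [10]. The closest work to ours is that of Gassiat and Naulet [5]. For a known variance, in any dimension, and for $\sqrt k\,\Delta\le1$, they determine the rate $\pi_{\min}^2(\sqrt k\,\Delta)^{4k-4}$ up to a factor $e^{O(k)}$. This locates the resolution limit up to a constant factor. Qiao et al. [13] identified $1/\sqrt{\log k}$ as the order of the separation at which polynomially many samples suffice to learn the means on the line.

For an unknown variance, Nguyen, Le, Rinaldo and Ho [12] obtain separation-dependent minimax rates. The exponent $4k$ for resolving all the means, and the variance error $n^{-1/2}\Delta^{-(2k-2)}$, already appear there. Their results concern a fixed $k$, a compact parameter set and weights bounded away from zero.

To our knowledge, neither the exact exponential growth of the sample complexity nor the constant in the resolution limit has been determined, even for a known variance.

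## 1.1 Mathematical Model and Main Contributions

We observe i.i.d. samples $X_1,\dots,X_n$ from

$$P=\nu*\mathcal N(0,s^2),\qquad \nu=\sum_{i=1}^k\pi_i\delta_{\mu_i}. \tag{1.1}$$

All parameters are unknown and unrestricted. Put $\pi_{\min}=\min_i\pi_i$ and $\Delta=\min_{i\ne j}|\mu_i-\mu_j|/s$, with $\Delta=\infty$ if $k=1$. Our results are expressed through

$$\Lambda_k(\Delta)=\prod_{j=1}^k\tanh\frac{j\Delta^2}{16},\qquad \Lambda_0=1. \tag{1.2}$$

- We give an algorithm that recovers $k$, and estimates $s^2$ at the rate $n^{-1/2}$, once $\sqrt n\,\pi_{\min}\Lambda_k(\Delta)$ exceeds a polynomial in $k$ (Theorems 2.1 and 2.2). This replaces the consistency statement of [9] by a finite-sample guarantee and removes its prior information.
- We prove lower bounds that determine the resolution limit up to a factor $1+o(1)$ when $k\to\infty$ and $k=(n\pi_{\min}^2)^{o(1)}$ (Theorem 3.1). The one exception is the window $\log(n\pi_{\min}^2)\asymp k^2$, where we determine it up to a factor $\sqrt2$.

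## 1.2 Paper organization

Section 2 presents the algorithm and the finite-sample bounds. Section 3 describes the phase transition, and Section 4 lists open problems. The proofs are in the Appendix.

# 2 Parameter estimation of 1d Gaussian mixtures

## 2.1 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\iota$ for the imaginary unit, $\varphi$ for the standard normal density, and $\mathcal P_j$ for the real polynomials of degree at most $j$.

The characteristic function of (1.1) is $Y(\omega)=e^{-s^2\omega^2/2}\hat\nu(\omega)$, where $\hat\nu(\omega)=\sum_i\pi_ie^{\iota\mu_i\omega}$. The Fourier data are $Y+W$, at all real frequencies. We measure the noise $W$ by

$$\|W\|_\sharp=\sup_{b>0}\|W\|_{L^2(\mathcal N(0,b))}\le\sup_\omega|W(\omega)|.$$

As in [5], we use Toeplitz operators with a Gaussian design. For $a>0$ let $\gamma_a=\mathcal N(0,1/(4a))$, and define on $L^2(\gamma_a)$

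$$(T_a[\psi]f)(\omega)=\int\psi(\omega'-\omega)f(\omega')\,\gamma_a(d\omega').$$

Its Hilbert–Schmidt norm satisfies

$$\|T_a[\psi]\|_{HS}^2=\sqrt{a/\pi}\int|\psi(\omega)|^2e^{-a\omega^2}d\omega. \tag{2.1}$$

Let $\mathcal S_l$ be the set of positive semidefinite operators of trace one and rank at most $l$. The operator $T_a[\hat\nu]$ is a convex combination of $k$ rank-one projections, so it belongs to $\mathcal S_k$.

We will use the following elementary bounds, in which $t\geq1$ and the first inequality requires $\Delta\le1$:

$$\Big(\frac{\Delta^2}{17}\Big)^k\le\Lambda_k(\Delta)\le k!\Big(\frac{\Delta^2}{16}\Big)^k,\quad \Lambda_k\le k\Delta^2\Lambda_{k-1},\quad \Lambda_k(t\Delta)\le t^{2k}\Lambda_k(\Delta),\quad \Lambda_k(\Delta)\ge e^{-2\pi^2/\Delta^2}. \tag{2.2}$$

The last one follows from $\int_0^\infty\log\coth y\,dy=\pi^2/8$.

## 2.2 Estimation of the variance and the number of components

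Following [9], we multiply the data by $e^{u\omega^2/2}$ for each candidate variance $u$. We then ask whether the resulting operator is close to one that is both of low rank and positive. Positivity is used for a similar purpose in [7, 16]. We take $a$ just above $u$, which by (2.1) is the critical value for bounded noise.

**Remark 2.1.** A rank condition alone need not identify the variance. Take $\nu=\frac12(\delta_{-\mu}+\delta_\mu)$ and the five frequencies $jh$, $|j|\le2$, with $\mu h=\pi/8$. The modulated data are $\varrho^{j^2}\cos(j\pi/8)$, where $\varrho=e^{(u-s^2)h^2/2}$. Their $3\times3$ Hankel matrix has rank two both at $\varrho=1$ and at $\varrho^4=\sqrt2$. Thus the uniqueness in [9, Theorem 2.1] can fail away from the true variance. At the second value the Toeplitz matrix of the data is indefinite.

---

**Algorithm 1** (Fourier data)

**Input:** data $Y+W$, noise level $\sigma$, finite candidate set $\mathcal U\subset(0,\infty)$.

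1. For $1\le l\le\sigma^{-2}$ and $u\in\mathcal U$, put $\eta_l=(4l+4)^{-3}$ and $\hat T_{l,u}=T_{(1+\eta_l)u}\big[e^{u\omega^2/2}(Y+W)\big]$.
2. Let $\mathcal U_l=\{u\in\mathcal U:\operatorname{dist}_{HS}(\hat T_{l,u},\mathcal S_l)\le5(l+1)\sigma\}$.

**Output:** $\hat k=1+\max\{l:\mathcal U_l=\emptyset\}$, with $\max\emptyset=0$, and $\hat s^2=\max\mathcal U_{\hat k}$ if $\hat k\le\sigma^{-2}$.

---

**Theorem 2.1.** *Suppose that $\|W\|_\sharp\le\sigma\le1$ and that $\mathcal U$ meets $[s^2,(1+\sigma)s^2]$. Then $\hat k\le k$. If moreover $\sigma\le ck^{-7}\pi_{\min}\Lambda_k(\Delta)$, then*

$$\hat k=k,\qquad 0\le\frac{\hat s^2}{s^2}-1\le\frac{Ck^4\sigma}{\Lambda_{k-1}(\Delta)}.$$

*If the variance is known, that is $\mathcal U=\{s^2\}$, then $\sigma\le ck^{-4}\pi_{\min}\Lambda_{k-1}(\Delta)$ suffices for $\hat k=k$.*

For samples, the data are $Y_n(\omega)=n^{-1}\sum_je^{\iota\omega X_j}$. Bounds of the following kind are known for kernel mean embeddings [14]. We include a short proof.

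**Proposition 2.1.** *For $0<\delta\le1/2$, with probability at least $1-\delta/2$, we have $\|Y_n-Y\|_\sharp\le13\sqrt{\log(2/\delta)/n}$.*

---

**Algorithm 2** (samples)

**Input:** $X_1,\dots,X_n$ and $\delta\in(0,1/2]$.

Run Algorithm 1 on $Y_n$ with $\sigma=13\sqrt{\log(2/\delta)/n}$ and

$$\mathcal U=\Big\{\frac mn(X_{2i}-X_{2i-1})^2:1\le m\le n,\ 1\le i\le n/2\Big\}.$$

---

**Theorem 2.2.** *For every mixture (1.1) and every $n$, the following holds with probability at least $1-\delta$. Algorithm 2 returns $\hat k\le k$, and if*

$$n\ge\frac{Ck^{14}\log(2/\delta)}{\pi_{\min}^2\Lambda_k(\Delta)^2}, \tag{2.3}$$

*then*

$$\hat k=k,\qquad 0\le\frac{\hat s^2}{s^2}-1\le\frac{Ck^4}{\Lambda_{k-1}(\Delta)}\sqrt{\frac{\log(2/\delta)}n}.$$

**Remark 2.2.** With $\delta=n^{-2}$, the Borel–Cantelli lemma shows that almost surely $\hat k=k$ for all large $n$ and $\hat s^2-s^2=O(\sqrt{\log n/n})$. We have not optimized the powers of $k$.

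## 2.3 The computational resolution limit for the model order

Fix $n$, $k$ and $0<w\le1/k$. We use the testing formulation of [10], with the variance now unknown. The null hypothesis consists of all mixtures (1.1) with fewer than $k$ components. The alternative consists of those with $k$ components, weights at least $w$, and means at least $\Delta$ standard deviations apart.

Let $\mathcal R(\Delta)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities. The **computational resolution limit** is

$$\mathcal D=\inf\{\Delta:\mathcal R(\Delta)\le1/2\}.$$

The test $\{\hat k\ge k\}$ gives $\mathcal R(\Delta)\le2\delta$ under (2.3) with $\pi_{\min}=w$. For the converse, put $\kappa(\Delta)=\min(k,\Delta^{-2})$.

**Theorem 2.3.** *(a) For every $\varepsilon>0$ there are $k_\varepsilon$ and $\theta_\varepsilon>0$ such that, for $k\ge k_\varepsilon$ and $e^{-\theta_\varepsilon k}\le\Delta\le1$,*

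$$\mathcal R(\Delta)\ge1-k^Ce^{\varepsilon\kappa(\Delta)}\sqrt n\,w\Lambda_k(\Delta).$$

*This holds even if the variance is known.*

*(b) Let $k\ge3$, with $w\le c$ if $k\le4$. For $\Delta\le ck^{-4}$,*

$$\mathcal R(\Delta)\ge1-k^C2^k\sqrt n\,w\Lambda_k(\Delta).$$

The factor $2^k$ in (b) cannot be removed. For very small separations it is attained by adding a moment test to Algorithm 2.

**Theorem 2.4.** *There is an absolute constant $C_0$ with the following property. If $k\ge C_0$, $\Delta\le e^{-C_0k}$ and $2^k\sqrt n\,w\Lambda_k(\Delta)\ge k^{C_0}$, then $\mathcal R(\Delta)\le C_0/k$.*

## 2.4 Computational Complexity

Algorithm 2 examines at most $n^3$ pairs $(l,u)$. For each pair, the distance to $\mathcal S_l$ is a function of the eigenvalues of $\hat T_{l,u}$. This operator is an average of $n$ unitary conjugates of $T_{(1+\eta_l)u}[e^{u\omega^2/2}]$. By Mehler's formula, the latter has Hermite eigenfunctions and eigenvalues $(1+r)(-r)^i$, $i\geq0$, where $r=(\sqrt{1+\eta_l}-\sqrt{\eta_l})^2$.

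Keeping $O(l^{3/2}\log n)$ of these terms gives an error below $1/n$. What remains is a matrix eigenvalue problem of size polynomial in $n$, whose entries are explicit Gaussian integrals. The proof of Theorem 2.1 tolerates an error $\sigma$ in each distance. We make no claim about the cost of the additional test in Theorem 2.4.

# 3 Phase transition in the model order estimation problem

Put $N=nw^2$. For $N>1$, let $\Delta^\circ$ be the unique solution of

$$\prod_{j=1}^k\coth^2\frac{j(\Delta^\circ)^2}{16}=N. \tag{3.1}$$

**Theorem 3.1.** *Let $k\to\infty$ and $\log N/\log k\to\infty$, and fix $t>0$.*

1. *If $\log N=o(k^2)$, then $\mathcal R(t\Delta^\circ)$ tends to $0$ for $t>1$ and to $1$ for $t<1$. The same holds if the variance is known.*
2. *If $k^2=o(\log N)$, then $\mathcal R(t\Delta^\circ)$ tends to $0$ for $t>1/\sqrt2$ and to $1$ for $t<1/\sqrt2$.*
3. *In all cases, $\mathcal R(t\Delta^\circ)$ tends to $0$ for $t>1$ and to $1$ for $t<1/\sqrt2$.*

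*For $t>1$, vanishing risk is achieved by Algorithm 2.*

Comparing the logarithm of (3.1) with an integral, and using Stirling's formula when $k(\Delta^\circ)^2\to0$, gives the following values.

| Regime | Asymptotic value of $\mathcal D$ |
|---|---|
| $\log k\ll\log N\ll k$ | $2\pi/\sqrt{\log N}$ |
| $\log N/k\to\beta\in(0,\infty)$ | $4\sqrt{x/k}$, where $\frac2x\int_0^x\log\coth y\,dy=\beta$ |
| $k\ll\log N\ll k^2$ | $4\sqrt{e/k}\;N^{-1/(4k)}$ |
| $k^2\ll\log N$ | $\sqrt{8e/k}\;N^{-1/(4k)}$ |

The proofs indicate why the last two rows differ. The tails of a tight cluster carry information beyond that used by Algorithm 2. A few outlying components can hide these tails, and the hardest mixtures can spare such components when $\log N\ll k^2$.

**Corollary 3.1.** *Let $k\ge3$ and $N\ge k^C$, with $w\le c$ if $k\le4$. Then $c\Delta^\circ\le\mathcal D\le C\Delta^\circ$.*

In particular, when also $\log N\ge k$, the bound $k^{-1/2}N^{-1/(4k-4)}$ of [9] is replaced by the true order $k^{-1/2}N^{-1/(4k)}$.

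# 4 Conclusion and Future Works

The product (1.2) governs the joint estimation of the order and the variance, and it yields the constant in the resolution limit. Two ranges remain open. For $\log N\asymp k^2$ we only know that $\mathcal D/\Delta^\circ$ lies asymptotically in $[1/\sqrt2,1]$. For $N$ polynomial in $k$, the powers of $k$ that we have discarded affect the constant. Higher dimensions will need a replacement for the total positivity used below.

# 5 Appendix

By scale invariance we take $s=1$ for the $k$-component mixture.

## 5.1 Interpolation by Gaussians

Identify $f\in L^2(\gamma_a)$ with the entire function $F(x)=\int f(\omega)e^{\iota\omega x}\gamma_a(d\omega)$. This gives the Hilbert space $\mathcal H_a$ with reproducing kernel $K_a(x,x')=e^{-(x-x')^2/(8a)}$. We use three facts.

- By Cauchy–Schwarz, $|F(x+\iota y)|\le\|F\|_ae^{y^2/(4a)}$.
- By expanding the kernel, the functions $x^jK_a(x,0)$ are orthogonal, with squared norms $j!(4a)^j$.
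- If $1/a=1/a'+1/b$, then $K_a=K_{a'}K_b$, and therefore $\|FG\|_a\le\|F\|_{a'}\|G\|_b$ [1].

For a finite set $Z\subset\mathbb R\setminus\{0\}$, let

$$r=K_a(\cdot,0)-\sum_{z\in Z}c_zK_a(\cdot,z)$$

be the residual of the orthogonal projection onto the span of the $K_a(\cdot,z)$. Put $E_a(Z)=\|r\|_a^2$. The *cardinal function* $\ell=r/E_a(Z)$ equals $1$ at $0$ and vanishes on $Z$. It has the least norm among such functions, and $\|\ell\|_a^2=1/E_a(Z)$.

The next lemma uses standard total positivity arguments [6]. See [2] for the sign pattern on grids.

**Lemma 5.1.**

1. *If $z$ is the $i$-th point of $Z$ from the origin on its side, then $c_z$ has sign $(-1)^{i-1}$.*
2. *$E_a(Z)$ increases when the points of $Z$ move away from the origin, keeping their order.*
3. *$\ell(x)=\prod_{z\in Z}(x-z)\,e^{-x^2/(8a)}\int e^{xt}\beta(dt)$ for a compactly supported measure $\beta$ of one sign.*

*Proof.* Let $m=|Z|$. The function $e^{x^2/(8a)}r(x)$ is a real exponential sum with $m+1$ terms and $m$ distinct real zeros. By Descartes' rule, its number of real zeros, with multiplicity, is at most the number of sign changes of its coefficients. Hence the coefficients alternate, which is (1), and the points of $Z$ are simple zeros and the only zeros.

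Since $r(0)>0$, the sign of $r'(z)$ at the $i$-th positive point is $(-1)^i$. Therefore $\partial E_a/\partial z=-2c_zr'(z)>0$. Negative points are symmetric, which proves (2).

For (3), let $\beta_0$ be a compactly supported signed measure with at most $m$ sign changes whose Laplace transform vanishes at $z$. The function $B(t)=\int_{(-\infty,t]}e^{zt'}\beta_0(dt')$ has compact support, and

$$\int e^{xt}\beta_0(dt)=-(x-z)\int e^{xt}e^{-zt}B(t)\,dt.$$

If $B$ alternated in sign at $m+1$ points, then $e^{zt}\beta_0$ would give alternating masses to the $m+2$ intervals that these points determine. So $B$ has at most $m-1$ sign changes. Removing the $m$ zeros in turn leaves a measure of one sign. ∎

**Lemma 5.2.**

1. *If $Z\cup\{0\}$ consists of $m+1$ points at mutual distances at least $d$, then $E_a(Z)\ge\Lambda_m(d/\sqrt a)/(m+1)$.*
2. *If $Z=\{\pm d,\dots,\pm md\}$, then $E_a(Z)\le(2m+1)^2e^{md^2/(4a)}\Lambda_{2m}(d/\sqrt a)$.*

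*Proof.* By Lemma 5.1(2) we may assume that the points are equispaced. Put $q=e^{-d^2/(4a)}$, $(q)_h=\prod_{j\le h}(1-q^j)$ and $\binom hi_q=(q)_h/((q)_i(q)_{h-i})$. The Rogers–Szegő polynomials [15] correspond to

$$e_h=\sum_{i=0}^h(-1)^{h-i}\binom hi_qq^{(h-i)/2}K_a(\cdot,id).$$

The $q$-binomial theorem gives $e_h(jd)=(-1)^hq^{(h+j^2)/2}\prod_{l=0}^{h-1}(1-q^{l-j})$. This is $0$ for $0\le j<h$ and $(q)_h$ for $j=h$. So the $e_h$ are orthogonal, with $\|e_h\|_a^2=(q)_h$. The cardinal function of the node $id$ among $0,d,\dots,md$ therefore has squared norm

$$\sum_{h=i}^m\binom hi_q^2\frac{q^{h-i}}{(q)_h}. \tag{5.1}$$

Each term is at most $1/L_m$, where

$$L_m=\frac{(q)_m}{\binom m{\lfloor m/2\rfloor}_q^2}=\prod_{j=1}^m\frac{(1-q^{\lceil j/2\rceil})^2}{1-q^j}.$$

Now $(1-q^{j/2})^2/(1-q^j)=\tanh(jd^2/(16a))$ and $1\le(1-q^{\lceil j/2\rceil})/(1-q^{j/2})\le1+1/j$. Hence

$$\Lambda_m(d/\sqrt a)\le L_m\le(m+1)^2\Lambda_m(d/\sqrt a).$$

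This gives (1). For (2), take the middle of $2m+1$ nodes and keep only the last term of (5.1), which is $q^m/L_{2m}$. ∎

## 5.2 Proof of Theorem 2.1

Let $\Delta\le1$ and $w$ be lower bounds for the separation and the weights. Put $\bar a=1+2/k$. By Lemma 5.2 and (2.2),

$$\lambda:=\min_jE_{\bar a}(\{\mu_i-\mu_j:i\ne j\})\ge\frac{\Lambda_{k-1}(\Delta)}{e^2k}. \tag{5.2}$$

For $\tau<a$ write $T(a,\tau)=T_a[e^{\tau\omega^2/2}\hat\nu]$. If $\tau\ge0$, then $e^{\tau\omega^2/2}=\mathbb Ee^{-\omega y}$ with $y\sim\mathcal N(0,\tau)$. For $F,G\in\mathcal H_a$ that are real on $\mathbb R$, Fubini's theorem then gives

$$\langle T(a,\tau)F,G\rangle=\sum_i\pi_i\,\mathbb E\,(FG)(\mu_i+\iota y). \tag{5.3}$$

We also need a monotonicity property: for $0\le t\le\tau$,

$$T(a,\tau)\succeq-\epsilon I\quad\Longrightarrow\quad T(a-\tau+t,\,t)\succeq-\epsilon I. \tag{5.4}$$

To see this, transfer $T(a,\tau)$ unitarily to $L^2(d\omega)$. Its kernel becomes $\hat\nu(\omega'-\omega)e^{-(a-\tau)(\omega-\omega')^2/2}$ times the density of $\gamma_a$ at $(\omega+\omega')/2$. Conjugate by a translation and average over centered Gaussian translations. This preserves the inequality, leaves the first factor unchanged, and replaces $\gamma_a$ by any $\gamma_{a'}$ with $a'\le a$.

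**Proposition 5.1.** *Let $0<\eta\le(4k)^{-3}$, $u>0$, $a=(1+\eta)u$ and $\tau=u-1$. Suppose that $\|T(a,\tau)-M\|_{HS}\le\epsilon$ for some $M\in\mathcal S_l$. If $\epsilon\le cw\Delta^2\lambda/k^4$, then $l\ge k$ and $\tau\le48k^2\epsilon/\lambda$. If $\tau\le0$, then $\epsilon<w\lambda/k^{3/2}$ suffices.*

*Proof.* **Step 1: test functions.** Let $a'\le1+1/k$ and define $b$ by $1/a'=1/\bar a+1/b$, so that $b\le6k$. Let $\ell_j\in\mathcal H_{\bar a}$ be the cardinal function with $\ell_j(\mu_i)=\delta_{ij}$. Put

$$F_j=\ell_jK_b(\cdot,\mu_j),\qquad G_j=(x-\mu_j)F_j,\qquad A=24k/\lambda.$$

Then $\|F_j\|_{a'}^2\le1/\lambda$ and $\|G_j\|_{a'}^2\le4b/\lambda\le A$. For $F=\sum_jc_jF_j$ we have $\|F\|_{a'}^2\le k|\mathbf c|^2/\lambda$, where $\mathbf c=(c_j)$.

**Step 2: the case $\tau\le0$.** Take $a'=a$. Since $\langle T(a,0)F,F\rangle\ge w|\mathbf c|^2$, the $k$-th eigenvalue of $T(a,0)$ is at least $w\lambda/k$. So $\operatorname{tr}(\Pi T(a,0))\le1-w\lambda/k$ for every orthogonal projection $\Pi$ of rank less than $k$.

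The symbol of $T(a,\tau)$ is $\hat\nu(\omega)\mathbb Ee^{\iota\omega y}$ with $y\sim\mathcal N(0,-\tau)$. Thus $T(a,\tau)$ is an average of unitary conjugates of $T(a,0)$, and it obeys the same trace bound. If $l<k$, projecting onto the range of $M$ gives $1\le1-w\lambda/k+\sqrt k\,\epsilon$, a contradiction.

**Step 3: reduction for $\tau>0$.** By (2.1), keeping only the diagonal terms in a sum of positive terms,

$$4\ge\|T(a,\tau)\|_{HS}^2\ge\sqrt{\frac a{a-\tau}}\sum_i\pi_i^2\ge\frac1k\sqrt{\frac u{1+\eta u}}.$$

Hence $u\le32k^2$ and $\eta u\le1/(2k)$. Let $\tau_0=c_1w\Delta^2/k^2$, with $c_1$ a small absolute constant. Put $t=\min(\tau,\tau_0)$ and $a'=1+\eta u+t\in[1,1+1/k]$. By (5.4), $T(a',t)\succeq-\epsilon I$.

**Step 4: behavior near the means.** Put $g_{ij}=G_j'(\mu_i)$ and $B_j=\sum_i\pi_ig_{ij}^2$. Since $g_{jj}=1$, we have $B_j\ge\pi_j$. By Lemma 5.1(3), $g_{ij}\ne0$ and $G_j(\mu_i+z)=zg_{ij}\Theta_{ij}(z)$, where

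$$\Theta_{ij}(z)=\prod_{h\ne i}\Big(1+\frac z{\mu_i-\mu_h}\Big)\,e^{-z^2/(8a')}\,\mathbb Ee^{z\xi_{ij}}$$

for a bounded real random variable $\xi_{ij}$.

The product is a polynomial of degree $k-1$ equal to $1$ at $0$. By Chebyshev's extremal inequality, its modulus is at least $6^{1-k}$ somewhere in $[1,2]$ and somewhere in $[-2,-1]$. At those two points $|\Theta_{ij}|\le\sqrt A/|g_{ij}|$. Therefore

$$\mathbb Ee^{|\xi_{ij}|}\le6^k\sqrt A/|g_{ij}|.$$

Jensen's inequality and $\sum_i\pi_i|g_{ij}|\le\sqrt{B_j}$ now give

$$\max\Big(\mathbb E|\xi_{jj}|,\ \sum_i\frac{\pi_ig_{ij}^2}{B_j}\mathbb E|\xi_{ij}|\Big)\le\log\big(6^k\sqrt{A/w}\big)\le\frac{Ck}{\Delta\sqrt w}. \tag{5.5}$$

The last inequality uses (5.2) and (2.2).

For real $y$ we have $|\mathbb Ee^{\iota y\xi}|\le1$ and $|\mathbb Ee^{\iota y\xi}-1|\le|y|\,\mathbb E|\xi|$. With $U(y)=e^{2k|y|/\Delta+y^2/4}$, it follows that

$$|\Theta_{ij}(\iota y)|^2\le U(y),\qquad|\Theta_{ij}(\iota y)^2-1|\le U(y)-1+2|y|\,\mathbb E|\xi_{ij}|.$$

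Let $y\sim\mathcal N(0,t)$, and recall that $\sqrt t\le\sqrt{c_1w}\,\Delta/k$. If $c_1$ is small enough, these bounds and (5.5) give, with $\Theta_{ij}=\Theta_{ij}(\iota y)$,

$$\mathbb E|\Theta_{ij}|^2\le2,\quad\mathbb Ey^2|\Theta_{ij}|^2\le2t,\quad\operatorname{Re}\mathbb E\Theta_{jj}^2\ge\frac12,\quad\sum_i\pi_ig_{ij}^2\operatorname{Re}\mathbb Ey^2\Theta_{ij}^2\ge\frac{tB_j}2. \tag{5.6}$$

**Step 5: the variance.** By (5.3) and (5.6), $-\epsilon A\le\langle T(a',t)G_j,G_j\rangle\le-tB_j/2$. Hence

$$tB_j\le2\epsilon A\quad\text{for all }j. \tag{5.7}$$

Some $B_j$ is at least $1/k$, so $t\le48k^2\epsilon/\lambda$. This is less than $\tau_0$ when $c$ is small. Thus $t=\tau$ and $a'=a$.

**Step 6: the rank.** For real $\mathbf c$ and $F=\sum_jc_jF_j$,

$$F(\mu_i+\iota y)=c_i\Theta_{ii}+r_i,\qquad r_i=\sum_{j\ne i}c_j\frac{\iota y\,g_{ij}\Theta_{ij}}{\mu_i-\mu_j+\iota y}.$$

By Cauchy–Schwarz, (5.6) and (5.7), $\sum_i\pi_i\mathbb E|r_i|^2\le4k\epsilon A|\mathbf c|^2/\Delta^2$. Using $\operatorname{Re}(z+r)^2\ge\operatorname{Re}z^2-|z|^2/8-9|r|^2$ in (5.3), we obtain

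$$\langle T(a,\tau)F,F\rangle\ge\Big(\frac w4-\frac{36k\epsilon A}{\Delta^2}\Big)|\mathbf c|^2\ge\frac w8|\mathbf c|^2.$$

The matrix of this form is real symmetric, so the bound also holds for complex $\mathbf c$. Since $\epsilon k/\lambda<w/8$, the operator $M$ is positive definite on the span of the $F_j$. Hence $l\ge k$. ∎

**Proof of Theorem 2.1.** By the last bound in (2.2), we may replace $\Delta$ by $\min(\Delta,1)$. Let $a=(1+\eta_l)u$ and $\tau=u-1$. By (2.1),

$$\|\hat T_{l,u}-T(a,\tau)\|_{HS}\le(1+1/\eta_l)^{1/4}\sigma\le3(l+1)\sigma.$$

If $0\le\tau\le\sigma$, then $a\le4$ and $a-\tau\ge1$, so

$$\|T(a,\tau)-T(a,0)\|_{HS}^2\le\frac{\tau^2}4\sqrt{\frac a\pi}\int\omega^4e^{-\omega^2}d\omega\le\sigma^2.$$

Thus the candidate in $[1,1+\sigma]$ belongs to $\mathcal U_l$ for every $l\ge k$, and $\hat k\le k$.

Conversely, if $u\in\mathcal U_l$ with $l\in\{k-1,k\}$, then $T(a,\tau)$ is within $\epsilon=9(l+1)\sigma$ of $\mathcal S_l$. By (5.2) and (2.2), $\Delta^2\lambda\ge c\Lambda_k/k^2$, so Proposition 5.1 applies. It shows that $\mathcal U_{k-1}$ is empty when $k\geq2$, and that every $u\in\mathcal U_k$ satisfies $u-1\le Ck^4\sigma/\Lambda_{k-1}$. For a known variance, use its last assertion. ∎

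## 5.3 Proofs of Proposition 2.1 and Theorem 2.2

**Proof of Proposition 2.1.** Let $\varepsilon_i$ be independent random signs. Symmetrization gives

$$\mathbb E\|Y_n-Y\|_\sharp\le\frac2n\Big(n+2\,\mathbb E\sup_b\sum_{i<j}\varepsilon_i\varepsilon_je^{-b(X_i-X_j)^2/2}\Big)^{1/2}.$$

Condition on the sample and list the $J=\binom n2$ pairs in increasing order of $|X_i-X_j|$. By Abel summation, the supremum is at most the largest modulus of a partial sum of the $\varepsilon_i\varepsilon_j$.

Each partial sum uses at most one dyadic block of each length $2^r\le J$, and there are at most $J/2^r$ blocks of that length. A quadratic polynomial in random signs has $L^4$ norm at most three times its $L^2$ norm [3]. So the expected maximum is at most

$$\sum_{2^r\le J}(J/2^r)^{1/4}\cdot3\cdot2^{r/2}\le19\sqrt J.$$

Hence $\mathbb E\|Y_n-Y\|_\sharp\le11/\sqrt n$. Changing one sample changes the norm by at most $2/n$. By McDiarmid's inequality, the norm exceeds its mean by $\sqrt{2\log(2/\delta)/n}$ with probability at most $\delta/2$. ∎

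**Proof of Theorem 2.2.** If $k>\sigma^{-2}$, then $\hat k\le k$ by construction, and (2.3) fails. Otherwise $n\ge169k\log(2/\delta)$.

Two samples come from the same component with probability at least $1/k$. So $(X_{2i}-X_{2i-1})^2\in[1,2]$ with probability at least $0.16/k$. Except with probability $e^{-n/(20k)}\le\delta/2$, this happens for some $i$, and then $\mathcal U$ meets $[1,1+2/n]\subset[1,1+\sigma]$. Now apply Proposition 2.1 and Theorem 2.1. ∎

## 5.4 Proof of Theorem 2.3(a)

If $p$ is a density in the alternative and $\tilde p$ a density in the null, Le Cam's two-point bound gives

$$\mathcal R(\Delta)\ge1-\sqrt n\,\mathsf H,\qquad\mathsf H=\|\sqrt p-\sqrt{\tilde p}\|_2. \tag{5.8}$$

For a signed measure $\beta$, write $\|\beta\|$ for the norm of $\int K_{1/2}(\cdot,x)\beta(dx)$ in $\mathcal H_{1/2}$. Then $\|\beta\|^2=2\sqrt\pi\,\|\beta*\varphi\|_2^2$.

**Lemma 5.3.** *Let $m=2h+1\ge3$ and $\Delta\le1$. Let $\nu_0$ be a positive measure on $\{i\Delta:|i|\le h\}$ with mass $w$ at $0$. There is a nonnegative measure $\nu'$ with at most $m-1$ atoms, all in $[-h\Delta,h\Delta]$, such that*

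$$\|\nu_0-\nu'\|^2\le Cm^6e^{m\Delta^2}w^2\Lambda_{m-1}(\Delta)^2.$$

*Proof.* Let $Z^*=\{\pm l\Delta/2:2\le l\le m\}$ and $E^*=E_{1/2}(Z^*)$. Multiply the cardinal function of $Z^*$ by $(1-4x^2/\Delta^2)K_{m/2}(x,0)$, whose squared norm in $\mathcal H_{m/2}$ is $1+128m^2/\Delta^4$. The product lies in $\mathcal H_a$ with $1/a=2+2/m$, and it also vanishes at $\pm\Delta/2$. Lemma 5.2(2) and (2.2) give

$$E^*\le Cm^4\Delta^{-4}e^{m\Delta^2}\prod_{j=1}^{2m}\tanh\frac{j\Delta^2}{32}\le Cm^4\Delta^{-4}e^{m\Delta^2}\Lambda_m^2\le Cm^6e^{m\Delta^2}\Lambda_{m-1}^2.$$

Now consider measures $\nu'=\sum_{|i|\le h}p_i\delta_{x_i}$ with $p_i\ge0$, $x_{-h}\le\dots\le x_h$ and $|x_i|\le|i|\Delta$. In particular $x_0=0$. Minimize

$$\|\nu_0-\nu'\|+2\sqrt{E^*}\,p_0.$$

The objective is continuous and tends to infinity with the total mass, so a minimizer exists. Comparison with $\nu'=\nu_0$ gives $\|\nu_0-\nu'\|\le2w\sqrt{E^*}$. It remains to show that a minimizer cannot have $m$ distinct atoms of positive mass.

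Suppose that it has. For small $\theta>0$ let $Z_\theta=\{x_i,\ x_i+\theta\operatorname{sgn}i:i\ne0\}$. Each point of $Z_\theta$ is at most as far from $0$ as the corresponding point of $Z^*$. So $E_{1/2}(Z_\theta)\le E^*$ by Lemma 5.1(2). By Lemma 5.1(1), the projection coefficient at $x_i+\theta\operatorname{sgn}i$ is negative.

Let $\theta\to0$ and write $K=K_{1/2}$. The functions $K(\cdot,x_i)$ and $\partial_2K(\cdot,x_i)$ are linearly independent, so the projections converge. We obtain real numbers $\alpha_i,\beta_i$ with $i\beta_i\le0$ and

$$\Big\|K(\cdot,0)-\sum_{i\ne0}\big(\alpha_iK(\cdot,x_i)+\beta_i\partial_2K(\cdot,x_i)\big)\Big\|_{1/2}\le\sqrt{E^*}.$$

Replace $p_0$ by $p_0-\epsilon$, and $(p_i,x_i)$ by $(p_i+\epsilon\alpha_i,\ x_i+\epsilon\beta_i/p_i)$ for $i\ne0$. No atom moves outward, so this is feasible for small $\epsilon>0$. The first term of the objective grows by at most $\epsilon\sqrt{E^*}+o(\epsilon)$, and the second falls by $2\epsilon\sqrt{E^*}$. This contradicts minimality. ∎

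**The two mixtures.** Let $m\ge3$ be odd and $J\geq1$, with $m+J\le k$. Put $L=C_1(\sqrt m+m\Delta)$ for a large absolute constant $C_1$. Choose $k$ points of $\Delta\mathbb Z$ that include

- the $m$ points of Lemma 5.3, and
- at most $J$ nonzero points such that every point of $[-L,L]$ is within $L/J+\Delta$ of one of them.

Give weight $w$ to $0$ and weight $(1-w)/(k-1)\ge1/k$ to each other point. Let $p$ be the resulting mixture density, and let $\nu_0$ be the part of the mixing distribution on the $m$ central points. With $\nu'$ from Lemma 5.3, put $f=(\nu_0-\nu')*\varphi$. Normalizing $p-f$ gives a mixture $\tilde p$ of variance one with fewer than $k$ components, and

$$\mathsf H^2\le4\|\sqrt p-\sqrt{p-f}\|_2^2\le4\int f^2/p.$$

On $[-L,L]$ we have $p\ge ck^{-1}e^{-L^2/J^2}$. Outside this interval we have $p\ge\varphi/k$, because of the atoms at $\pm\Delta$.

To bound $f$ outside $[-L,L]$ we use the Turán–Nazarov inequality [11]. It states that for $g(x)=\sum_{j=1}^dc_je^{t_jx}$, an interval $I$ and a measurable $E\subset I$ of positive measure,

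$$\sup_I|g|\le e^{|I|\max_j|\operatorname{Re}t_j|}\,(C|I|/|E|)^{d-1}\sup_E|g|.$$

Apply it to $g=e^{x^2/2}f$, which has at most $2m$ terms with $|t_j|\le m\Delta/2$. Take $E=\{|x|\le\sqrt m:|f(x)|\le\|f\|_2\}$, whose measure is at least $\sqrt m$. For $|x|\ge L$ we get

$$|g(x)|\le e^{m\Delta|x|}(C|x|/\sqrt m)^{2m}e^{m/2}\|f\|_2\le e^{x^2/8}\|f\|_2.$$

So $\int_{|x|>L}f^2/p\le Ck\|f\|_2^2$. Altogether,

$$\mathsf H^2\le Ck^7w^2\Lambda_{m-1}^2\exp\Big(m\Delta^2+\frac{Cm(1+m\Delta^2)}{J^2}\Big). \tag{5.9}$$

**Choice of $m$ and $J$.** Let $k$ be large. If $k\Delta^2>64\log k$, take $J=\lfloor k/4\rfloor$ and let $m$ be the least odd integer above $32\Delta^{-2}\log k$. Then $\Lambda_{m-1}/\Lambda_k\le\coth^k(2\log k)\le C$, and (5.9) gives $\mathsf H\le k^Cw\Lambda_k$.

Otherwise take $m\in\{k-J-1,k-J\}$ odd, with $J\le\sqrt k$. Since $\coth y\le1+1/y$, (5.9) gives

$$\log\frac{\mathsf H}{w\Lambda_k}\le C\log k+(J+2)\log\Big(1+\frac{32}{k\Delta^2}\Big)+\frac{Ck(1+k\Delta^2)}{J^2}.$$

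If $1<k\Delta^2\le64\log k$, take $J=\lfloor\sqrt k\rfloor$. The last two terms are then $O(\sqrt k)$, while $\kappa(\Delta)\ge k/(64\log k)$. If $k\Delta^2\le1$, they are at most $CJ(1+\theta_\varepsilon k)+Ck/J^2$. This is below $\varepsilon k=\varepsilon\kappa(\Delta)$ if we choose first $J$ large, then $\theta_\varepsilon$ small and $k_\varepsilon$ large. In each case (5.8) completes the proof. ∎

## 5.5 Proof of Theorem 2.3(b)

We combine Lindsay's deconvolution [7] with Gauss quadrature, which is used for lower bounds in [17]. Write $\partial$ for differentiation, and put

$$V(x)=\prod_i(x-\mu_i),\qquad V_j=\frac V{x-\mu_j},\qquad\alpha_j=\nu(V_j^2)=\pi_jV'(\mu_j)^2.$$

The Hermite recurrences give, for $S\in\mathcal P_{j-1}$ and with norms in $L^2(\varphi)$,

$$\|S'\|_\varphi\le\sqrt j\,\|S\|_\varphi,\qquad\|xS\|_\varphi\le2\sqrt j\,\|S\|_\varphi. \tag{5.10}$$

Let $r=k\Delta/2$ and $R=C_2k^3\Delta$, with $C_2$ a large absolute constant. Let $\nu$ be the symmetric measure with $k-2$ inner atoms in $[-r,r]$, of spacing $\Delta$ and weight $w$, and two outer atoms at $\pm R$, each of weight $\pi_*\ge1/k$. Let $\alpha_*$ be the value of $\alpha_j$ at the outer atoms, and let $\alpha_0$ be its least value at the inner atoms. In Steps 1 and 2, $\|\cdot\|$ is the norm of $L^2(\nu)$.

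**Step 1: a gap between derivative norms.** Let $D_j$ be the norm of $\partial$ on $\mathcal P_j$. We claim that

$$D_{k-2}\le D_{k-1}/10. \tag{5.11}$$

Testing with the $V_j$ for which $\alpha_j=\alpha_0$ gives $D_{k-1}\ge\sqrt{\alpha_*/\alpha_0}/(2R)$.

We have $|V'(\pm R)|\ge R^{k-1}$. For an inner $i$ and $j\ne i$, the quotient $|V'(\mu_i)|/|\mu_i-\mu_j|$ is a product of $k-2$ distances. Each is at most $2R$, and at most two exceed $2r$. Hence

$$\frac{\sqrt{\alpha_i}}{|\mu_i-\mu_j|}\le\frac{\zeta\sqrt{\alpha_*}}R,\qquad\zeta=4\sqrt{w/\pi_*}\,(2r/R)^{\max(k-4,0)}.$$

In particular $\sqrt{\alpha_0}\le2\zeta\sqrt{\alpha_*}$. By taking $C_2$ large, and $w$ small if $k\le4$, we can make $k^{3/2}(\zeta+r/R)$ smaller than any given absolute constant.

Let $S=\sum_jc_jV_j\in\mathcal P_{k-2}$ with $\|S\|=1$. Then $\sum_jc_j=0$ and $|c_j|\le\alpha_j^{-1/2}$. Moreover,

$$\sqrt{\pi_i}\,|S'(\mu_i)|=\sqrt{\alpha_i}\,\Big|\sum_{j\ne i}\frac{c_i+c_j}{\mu_i-\mu_j}\Big|.$$

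For an inner $i$, this is at most $2k\zeta\sqrt{\alpha_*/\alpha_0}/R$.

For $\mu_i=R$, the two outer coefficients have modulus at most $2\zeta/\sqrt{\alpha_0}$. So the sum of the inner coefficients has modulus at most $4\zeta/\sqrt{\alpha_0}$. Also $|1/(R-\mu_j)-1/R|\le2r/R^2$ for inner $j$. The expression is therefore at most $Ck(\zeta+r/R)\sqrt{\alpha_*/\alpha_0}/R$, and likewise at $-R$. Summing squares gives $D_{k-2}\le Ck^{3/2}(\zeta+r/R)D_{k-1}$, which proves (5.11).

**Step 2: matching $2k-1$ moments.** For polynomials $H$ put $\mathcal L_\tau(H)=\nu(e^{-\tau\partial^2/2}H)$. With $\tilde S=e^{-\tau\partial^2/2}S$, Leibniz's rule gives

$$\mathcal L_\tau(S^2)=\sum_{j\geq0}\frac{(-\tau)^j}{j!}\|\partial^j\tilde S\|^2.$$

Let $0\le\tau\le\tau_1=2/D_{k-1}^2$ and $S\in\mathcal P_{k-1}$. By (5.11), $\|\tilde S-S\|\le(e^{1/10}-1)\|S\|$. Also, from $j=1$ on, the modulus of each term is at least $100$ times that of the next. Hence

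$$\|\tilde S\|^2-\tau\|\tilde S'\|^2\le\mathcal L_\tau(S^2)\le\|\tilde S\|^2-0.99\,\tau\|\tilde S'\|^2.$$

It follows that $\mathcal L_\tau(S^2)\ge\|S\|^2/2$ on $\mathcal P_{k-2}$ and $\mathcal L_\tau(S^2)\le2\|S\|^2$ on $\mathcal P_{k-1}$. It also follows that $\mathcal L_{\tau_1}(S^2)<0$ for some $S\in\mathcal P_{k-1}$.

Let $\tau\in(0,\tau_1)$ be the first value at which the form is singular on $\mathcal P_{k-1}$. It is then positive semidefinite, and a null polynomial $S_0$ has degree exactly $k-1$ and is orthogonal to $\mathcal P_{k-1}$. Gauss quadrature gives a probability measure $\tilde\nu$ on the $k-1$ zeros of $S_0$ that agrees with $\mathcal L_\tau$ on $\mathcal P_{2k-3}$. Both functionals vanish on $S_0^2$ and both are symmetric, so they agree on $\mathcal P_{2k-1}$.

For $S\in\mathcal P_{k-2}$, Cauchy–Schwarz and the bounds above give $|\mathcal L_\tau(xS^2)|\le2R\,\mathcal L_\tau(S^2)$. So $\tilde\nu$ is supported in $[-2R,2R]$. The measure $\rho=\tilde\nu*\mathcal N(0,\tau)$ has the same moments as $\nu$ up to order $2k-1$. In particular $\tau\le R^2$.

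**Step 3: the Hellinger distance.** Let $p=\nu*\varphi$ and $\tilde p=\rho*\varphi$. The latter has $k-1$ components and variance $1+\tau$.

Interpolate $x\mapsto\varphi(z-x)$ with double nodes at the $\mu_i$. The remainder is $V(x)^2/(2k)!$ times an average of $\varphi^{(2k)}(z-\xi)$ over $|\xi|\le\max(|x|,R)$, and the averaging measure does not depend on $z$. The Hermite expansion gives

$$\int\frac{\varphi^{(2k)}(z-\xi)^2}{\varphi(z)}dz=\sum_{i\geq0}\frac{(2k+i)!}{i!^2}\xi^{2i}\le(2k)!\,e^{(2k+1)\xi^2}.$$

We have $kR\le c$, and $p\ge e^{-R^2/2}\varphi$ by Jensen's inequality. Minkowski's inequality therefore gives

$$\mathsf H\le\frac C{\sqrt{(2k)!}}\int V^2e^{2kx^2}d\rho.$$

By (5.10), multiplication by $x$ has norm at most $4R\sqrt j$ on $\mathcal P_{j-1}$ in $L^2(\rho)$. Expanding the exponential, and using $\rho(V_j^2)=\alpha_j$, we get

$$\int V^2e^{2kx^2}d\rho\le(1-32kR^2)^{-k-1}\rho(V^2)\le CkR^2\alpha_0.$$

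At a middle atom,

$$\alpha_0\le w(2R)^4\Delta^{2k-6}\Big(\Big\lfloor\frac{k-3}2\Big\rfloor!\,\Big\lceil\frac{k-3}2\Big\rceil!\Big)^2\le CwR^4\Delta^{2k-6}\,k!^2\,4^{-k}.$$

Since $(2k)!\ge4^kk!^2/(2k+1)$, we conclude that

$$\mathsf H\le k^C2^kw\,k!(\Delta^2/16)^k\le2k^C2^kw\Lambda_k(\Delta),$$

where the last step uses $\Delta\le ck^{-4}$. Now apply (5.8). ∎

## 5.6 Proof of Theorem 2.4

The assumptions and (2.2) imply $\log n\ge k^2$. Let $P_n$ be the empirical measure and put $\varsigma=2k/\sqrt n$. Say that a mixture $Q$ with variance $\tilde s^2$ *fits* if each of its means is within $2\tilde s\sqrt{\log n}$ of some sample, and

$$|P_ng-Qg|\le\varsigma\|g\|_{L^2(Q)}\quad\text{for all }g\in\mathcal P_{4k}. \tag{5.12}$$

We reject the null if no mixture with fewer than $k$ components fits, or if Algorithm 2 with $\delta=1/k$ returns $\hat k\ge k$.

**Step 1: the null.** Condition on the component labels, and let $Q$ be the mixture whose weights are the label frequencies. Then $P_ng$ has mean $Qg$ and variance at most $Qg^2/n$. Summing over the orthonormal polynomials of $Q$ and using Markov's inequality, we see that (5.12) fails with probability at most $1/k$. The condition on the means fails with probability at most $2/n$. With Theorem 2.2, the probability of rejection is $O(1/k)$.

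**Step 2: alternatives whose means have diameter above $1/k$.** Each mean then has another at a signed distance $z$ with $|z|\ge1/(2k)$. Place the first at the origin. Take its cardinal function in $\mathcal H_{2\bar a}$ for the remaining $k-2$ means, and multiply by $(1-x/z)K_{2\bar a}(x,0)$. Lemma 5.2 and (2.2) give

$$\lambda\ge c^k\Lambda_{k-2}\ge c^k\Lambda_k/\Delta^4.$$

The noise level of Algorithm 2 satisfies $\sigma\le2^kw\Lambda_k$, and $\Delta\le e^{-C_0k}$. So Proposition 5.1 applies with $\epsilon=9k\sigma$. Thus $\mathcal U_{k-1}=\emptyset$ with probability at least $1-1/k$.

**Step 3: the remaining alternatives.** We may now assume that $|\mu_i|\le1/k$ for all $i$. With probability $1-O(1/k)$, (5.12) holds for $P$ and all $|X_i|\le3\sqrt{\log n}$. On this event, suppose that $Q=\tilde\nu*\mathcal N(0,1+\tau)$ fits and has fewer than $k$ components. Then

$$|Pg-Qg|\le\varsigma\big(\|g\|_{L^2(P)}+\|g\|_{L^2(Q)}\big),\qquad g\in\mathcal P_{4k}.$$

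Taking $g=x^2$ gives $1+\tau\le2+C\varsigma(2+\tau)\log n$. So $1+\tau\le4$, and the means of $Q$ are $O(\sqrt{\log n})$.

Let $g\in\mathcal P_{2k}$ with $\|g\|_\varphi=1$. By (5.10) and Taylor's formula, $\|g\|_{L^2(P)}\le2$. The Hermite expansion gives $|g(x)|\le(C+C|x|)^{2k}$, so

$$\|g^2\|_{L^2(P)}+\|g^2\|_{L^2(Q)}\le(C\log n)^{2k}\le1/\varsigma.$$

Hence $Qg^2\le5$, and so $|Pg-Qg|\le5\varsigma$.

For $H=\sum_jh_jx^j$ put $|H|_*^2=\sum_jj!\,h_j^2=\|e^{-\partial^2/2}H\|_\varphi^2$. We have shown that

$$|\nu(H)-\tilde\nu(e^{\tau\partial^2/2}H)|\le5\varsigma|H|_*,\qquad H\in\mathcal P_{2k}. \tag{5.13}$$

In this norm, multiplication by $x-\mu$ on $\mathcal P_{j-1}$ has norm at most $\sqrt j+|\mu|$. We now derive a contradiction for each sign of $\tau$.

**Step 4: $\tau\ge0$.** Put $\rho=\tilde\nu*\mathcal N(0,\tau)$, and define $V,V_j,\alpha_j$ as in Section 5.5. Both $|V^2|_*$ and $|V_j^2|_*$ are at most $e^2\sqrt{(2k)!}\le e^22^kk!$. Since $|V'(\mu_j)|\ge(k-1)!(\Delta/2)^{k-1}$, we also have

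$$\Delta^2\alpha_j\ge w\,4^kk!\,\Lambda_k/k^2.$$

By (5.13) and the assumption on $n$, $\rho(V^2)\le k^{-4}\Delta^2\alpha_j$ and $\rho(V_j^2)\ge\alpha_j/2$. So for each $j$ there is a component $\mathcal N(\tilde\mu,\tau)$ of $\rho$ in whose $L^2$ norm

$$\|(x-\mu_j)V_j\|\le2k^{-2}\Delta\|V_j\|,\qquad\|V_j\|>0.$$

Heisenberg's inequality states that $\|f\|_2^2\le2\|(x-x_0)f\|_2\|f'\|_2$. Applied to $f=S\sqrt\varphi$ and rescaled, it gives with (5.10) the bound $\sqrt\tau\,\|V_j\|\le4\sqrt k\,\|(x-\mu_j)V_j\|$. Using (5.10) once more,

$$|\mu_j-\tilde\mu|\,\|V_j\|\le\|(x-\mu_j)V_j\|+2\sqrt{k\tau}\,\|V_j\|\le\frac{18\Delta}k\|V_j\|.$$

So every $\mu_j$ is at distance less than $\Delta/2$ from an atom of $\tilde\nu$. This requires $k$ atoms, a contradiction.

**Step 5: $\tau<0$.** Let $S=\prod(x-\tilde\mu)$, the product being over the atoms of $\tilde\nu$. Let $H=\mathbb E\,S(\cdot+y)^2$ with $y\sim\mathcal N(0,-\tau)$. Then $\tilde\nu(e^{\tau\partial^2/2}H)=\tilde\nu(S^2)=0$, and since $|\tau|<1$,

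$$|H|_*\le C^k\prod(|\tilde\mu|+\sqrt k)^2,\qquad\nu(H)\ge\frac w2\min_{|y|\le1}\max_iS(\mu_i+y)^2.$$

For $|y|\le1$, each factor of $S(\mu_i+y)$ with $|\tilde\mu|>\sqrt k$ has modulus at least $(|\tilde\mu|+\sqrt k)/4$. The other factors form a monic polynomial of some degree $j\le k-1$. Its divided difference on $j+1$ of the points $\mu_i+y$ equals $1$, so its modulus is at least $j!(\Delta/2)^j$ at one of them. Since $j!\ge k^je^{-k}$, (5.13) gives

$$5\varsigma\ge c^kw(k\Delta^2)^j\ge c^kw(k\Delta^2)^{k-1}\ge\frac{c^kw\Lambda_k}{k\Delta^2}.$$

This contradicts $\varsigma\le2^kw\Lambda_k$ and $\Delta\le e^{-C_0k}$ when $C_0$ is large. ∎

## 5.7 Proofs of Theorem 3.1 and Corollary 3.1

**Proof of Theorem 3.1.** With $y_j=j\Delta^2/16$,

$$\frac{d\log\Lambda_k}{d\log\Delta}=\sum_{j=1}^k\frac{4y_j}{\sinh2y_j}. \tag{5.14}$$

For $\Delta\le1$ this is at least $\kappa(\Delta)$, since each term with $j\le2\Delta^{-2}$ is at least $1$. It equals $2k-o(k)$ when $k\Delta^2\to0$.

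Put $\kappa^\circ=\kappa(\Delta^\circ)$ and $\Gamma(t)=\sqrt n\,w\Lambda_k(t\Delta^\circ)$, so that $\Gamma(1)=1$. By (2.2), $(\Delta^\circ)^{-2}\ge\log N/(4\pi^2)$. Hence $\Delta^\circ\to0$ and $\kappa^\circ/\log k\to\infty$. Also by (2.2),

$$k^{-1}N^{-1/(2k)}\le(\Delta^\circ)^2\le17N^{-1/(2k)}. \tag{5.15}$$

If $t>1$, then (5.14) gives $\Gamma(t)\ge t^{\kappa^\circ/t^2}$, which eventually exceeds every power of $k$. Theorem 2.2 with $\delta=1/k$ gives $\mathcal R(t\Delta^\circ)\to0$.

If $t<1$, then $\Gamma(t)\le t^{\kappa^\circ}$ and $\kappa(t\Delta^\circ)\le\kappa^\circ/t^2$. Take $\varepsilon=\frac12t^2\log(1/t)$. Whenever $t\Delta^\circ\ge e^{-\theta_\varepsilon k}$, Theorem 2.3(a) gives

$$\mathcal R(t\Delta^\circ)\ge1-k^Ct^{\kappa^\circ/2}\to1.$$

By (5.15), this case eventually applies if $\log N=o(k^2)$, which proves (1).

Along any subsequence on which $\Delta^\circ$ is exponentially small in $k$, (5.14) gives $\Gamma(t)=t^{2k+o(k)}$. Theorem 2.3(b) then gives $\mathcal R(t\Delta^\circ)\to1$ if $2t^2<1$. Together with the previous case, this proves (3).

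If $k^2=o(\log N)$, then (5.15) shows that eventually $t\Delta^\circ\le e^{-C_0k}$. For $2t^2>1$ the quantity $2^k\Gamma(t)$ grows exponentially, so Theorem 2.4 gives $\mathcal R(t\Delta^\circ)\to0$. This proves (2). ∎

**Proof of Corollary 3.1.** There are $k_1$ and $C$ such that $\Delta^\circ/2\le\mathcal D\le2\Delta^\circ$ whenever $k\ge k_1$ and $N\ge k^C$. Otherwise a sequence of counterexamples would contradict Theorem 3.1(3).

For $3\le k<k_1$ we have $\Lambda_k(\Delta)\asymp\Delta^{2k}$ on $(0,1]$, with absolute constants. Enlarging $C$ makes $\Delta^\circ$ as small as needed. Theorems 2.2 and 2.3(b) then give the two inequalities. ∎
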